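# The Cost of an Isolated Inner Solver: Tight Bounds for Inexact and Faithful Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Faithful-Newton method FNCR-LS of Lim and Roosta uses values of the objective to decide when its inner solver stops. We determine what this coupling gains, and where its guarantees end, on strongly convex problems with large condition number $\kappa$ and dimension at least $\sqrt\kappa$. Omitting a common factor $\ln(1/\varepsilon)$, we show that every deterministic inexact Newton method with an unpreconditioned Krylov solver started at zero, forcing terms bounded away from one, and a monotone line-search needs $\Omega(\kappa^{3/2})$ Hessian-vector products in the worst case. With a fixed forcing term and backtracking, conjugate residual attains this bound, while Newton-CG needs $\Theta(\kappa^{3/2})$ iterations and $\Theta(\kappa^2)$ products. FNCR-LS needs only $\Theta(\kappa)$ products if it tests every inner iterate, but it needs $\Theta(\kappa^2)$ iterations with the parameters prescribed for its condition-number-independent rate. These bounds allow the Lipschitz constant of the Hessian to grow. When that constant and the initial gap are bounded, FNCR-LS still needs $\Omega(\kappa/T^2)$ iterations to reduce the gap by a constant factor if its tests begin at inner step $T$. Hence no choice of its parameters gives both the operation complexity of gradient descent and a nearly $\kappa$-independent iteration count. One additional line-search gives both.

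## 1 Introduction

We study the problem
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),\tag{1}$$
where $f$ belongs to the class $\mathcal S_\kappa$ of twice continuously differentiable functions with $\mathbf I\preceq\nabla^2f\preceq\kappa\mathbf I$. Let $\mathbf g_k$ and $\mathbf H_k$ be the gradient and Hessian at $\mathbf x_k$. An inexact Newton method [5] asks an inner solver for a direction with
$$\|\mathbf g_k+\mathbf H_k\mathbf s_k\|\le\omega\|\mathbf g_k\|,\tag{2}$$
where $\omega<1$ is the forcing term. A line-search then sets $\mathbf x_{k+1}=\mathbf x_k+\eta_k\mathbf s_k$. Newton-CG and Newton-CR take the first conjugate gradient (CG) or conjugate residual (CR) iterate that satisfies (2).

Gradient descent solves (1) to relative accuracy $\varepsilon$ in $\mathcal O(\kappa\ln(1/\varepsilon))$ iterations. The standard bound for Newton-CG is $\mathcal O(\kappa^2\ln(1/\varepsilon))$ iterations, each with $\tilde{\mathcal O}(\sqrt\kappa)$ Hessian-vector products [8, 13, 18]. The lower bound for general deterministic second-order methods is $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ [1]. The examples of slow or failed Newton iterations in [2, 11] are not strongly convex. To our knowledge, the worst-case dependence of Newton-CG and Newton-CR on $\kappa$ has not been determined.

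Lim and Roosta [12] attribute the weak global guarantees of Newton-type methods in part to solving the subproblem in isolation. Their method, FNCR-LS, tests the CR iterates against $f$ from inner step $T$ onward. For a Lipschitz Hessian, $\omega\le(2\kappa)^{-1/2}$ and $T\ge\sqrt\kappa\ln(8\kappa)/4$, they prove that it converges either superlinearly or at a linear rate independent of $\kappa$ [12, Corollary 1]. Upper bounds alone leave the following question open.

> *Does coupling the inner solver to the objective achieve something that an isolated solver cannot, and how far can the guarantees of FNCR-LS be improved?*

| Method | Iterations | Products |
|---|---|---|
| Newton-CG, earlier bound [13] | $\mathcal O(\kappa^2)$ | $\tilde{\mathcal O}(\kappa^{5/2})$ |
| Any isolated Krylov solver with (2) | $\Omega(\kappa)$ | $\Omega(\kappa^{3/2})$ |
| Newton-CR | $\Theta(\kappa)$ | $\Theta(\kappa^{3/2})$ |
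| Newton-CG | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^2)$ |
| FNCR-LS, $1\le T\le\sqrt\kappa$ | $\Theta(\kappa)$ | $\Theta(T\kappa)$ |
| FNCR-LS, $T\ge2$, $\omega\le\kappa^{-1/2}$ | $\Theta(\kappa^2)$ | $\Omega(\min\{T,\sqrt\kappa\}\kappa^2)$ |

**Table 1.** Worst-case complexities over $\mathcal S_\kappa$ with backtracking and $d\ge\sqrt\kappa$, omitting the factor $\ln(1/\varepsilon)$. In the second through fifth rows, $\omega\in(0,1)$ is fixed.

**Contributions.**

1. We prove a lower bound for all isolated Krylov solvers that enforce (2), under any monotone line-search (Theorem 1). We also determine the complexities of Newton-CR and Newton-CG in every dimension $d\ge2$ (Theorem 2).
2. We determine the iteration complexity of FNCR-LS over $\mathcal S_\kappa$ (Theorem 3). With $T=1$, it saves a factor $\sqrt\kappa$ in products over every memoryless isolated solver that contracts the gradient on quadratics (Corollary 1). With $\omega=0$, changing $T$ from one to two raises its iteration complexity by a factor $\kappa$.
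3. Even when the Hessian's Lipschitz constant and the initial gap are bounded, a $\kappa$-independent iteration bound for FNCR-LS requires $T=\Omega(\sqrt\kappa)$ if $d\ge\sqrt\kappa$ (Theorem 4). A variant with one extra line-search avoids the resulting trade-off (Theorem 5).

After fixing notation, we study the inner solvers in Section 2 and the outer iterations in Section 3. Two technical proofs are given in Appendix A.

**Notations and Definitions.** Outer and inner iterations are indexed by $k$ and $t$. Inner solvers start from $\mathbf s^{(0)}=\mathbf 0$, work in exact arithmetic, and have residuals $\mathbf r^{(t)}=-\mathbf g-\mathbf H\mathbf s^{(t)}$. We write $\mathcal K_t(\mathbf H,\mathbf g)=\operatorname{Span}\{\mathbf g,\dots,\mathbf H^{t-1}\mathbf g\}$ and $\delta_k=f(\mathbf x_k)-f^*$. On $\mathcal S_\kappa$ we have $2\delta_k\le\|\mathbf g_k\|^2\le2\kappa\delta_k$. If the Hessian is $L_{\mathbf H}$-Lipschitz, we put $\Delta=L_{\mathbf H}^2\delta_0$. Coordinates are numbered from zero, and $\mathbf e_0$ is the first unit vector. Finally,
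$$\nu=\min\{d,\sqrt\kappa\},\qquad\Lambda=\min\{\omega^{-2},\kappa\}.$$

Throughout, $d\ge2$, $0<\varepsilon\le1/2$, $0\le\omega\le\bar\omega$ for a fixed $\bar\omega<1$, and $\kappa$ exceeds a constant that depends on $\bar\omega$. Unless stated otherwise, hidden constants depend only on $\bar\omega$ and the backtracking parameters $\rho,\zeta$.

**Definition 1 (Complexities).** The *iteration complexity* of a method is the supremum, over $f\in\mathcal S_\kappa$ and $\mathbf x_0$, of the number of iterations needed to reach $\delta_k\le\varepsilon\delta_0$. The *operation complexity* counts Hessian-vector products instead. Each CG or CR step counts as one product.

Counting function and gradient evaluations too, as in [12], multiplies our upper bounds by at most $\mathcal O(\ln\kappa)$.

**Definition 2 (Line-search).** A *line-search* is a deterministic rule that, given a descent direction $\mathbf s$ at $\mathbf x$, uses finitely many values and gradients of $f$ to return $\eta>0$ with $f(\mathbf x+\eta\mathbf s)<f(\mathbf x)$. Exact minimization along $\mathbf s$ is also allowed.

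A step $\mathbf d$ is *$c$-sufficient* if $f(\mathbf x+\mathbf d)\le f(\mathbf x)+c\langle\mathbf g,\mathbf d\rangle$. *Backtracking*, with $0<\rho<1/2$ and $0<\zeta<1$, returns the first $\eta\in\{1,\zeta,\zeta^2,\dots\}$ for which $\eta\mathbf s$ is $\rho$-sufficient.

**Definition 3 (Isolated Krylov Solver).** An *isolated Krylov solver* returns $\mathbf s_k=\varphi(\mathbf H_k)\mathbf g_k$ at a cost of at least $\deg\varphi$ products. The polynomial $\varphi$ is determined by the numbers $\langle\mathbf g_k,\mathbf H_k^j\mathbf g_k\rangle$, $j\ge0$, and by information gathered before $\mathbf H_k$ was first accessed.

This includes CG, CR and Chebyshev iteration, also with adaptive forcing terms such as those of [6].

We next recall FNCR-LS [12, Algorithms 2–4]. Let $1\le T\le T_{\max}\le d$ and $\rho_t=\rho\|\mathbf g\|^2/\|\mathbf r^{(t-1)}\|^2$. For $t=1,2,\dots$, the method computes the CR iterate $\mathbf s^{(t)}$ and applies two rules.

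1. If $t\ge T$ and $\mathbf s^{(t)}$ is not $\rho_t$-sufficient, it returns $\mathbf s^{(t)}$ when $t=T$, and $\mathbf s^{(t-1)}$ when $t>T$.
2. Otherwise, if $\mathbf s^{(t)}$ satisfies (2) or $t=T_{\max}$, it returns $\mathbf s^{(t)}$.

It then backtracks along the returned vector.

## 2 The Conjugate Residual and Conjugate Gradient Methods

In this section we drop the outer index and write $\ell_t=-\langle\mathbf g,\mathbf s^{(t)}\rangle$. The index $t$ never exceeds the step at which the system is solved exactly.

**Property 1.** *Let $\mathbf I\preceq\mathbf H\preceq\kappa\mathbf I$ and $t\ge1$. Both CR and CG satisfy*
$$\ell_t\ge\langle\mathbf s^{(t)},\mathbf H\mathbf s^{(t)}\rangle,\qquad\ell_t\ge\frac1\kappa\sum_{i<t}\|\mathbf r^{(i)}\|^2.\tag{3}$$
*For CR, the residual norms decrease, $\mathbf r^{(t)}\perp\mathbf H\mathcal K_t(\mathbf H,\mathbf g)$, and $\|\mathbf r^{(t)}\|\le2e^{-2t/\sqrt\kappa}\|\mathbf g\|$.*

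For CR, see [12, Property 1 and Lemma 2] and [19]. For CG, we have $\mathbf r^{(t)}\perp\mathcal K_t(\mathbf H,\mathbf g)$, so the residuals are mutually orthogonal, and [10, 19]
$$\mathbf s^{(t)}=\sum_{j<t}\alpha_j\mathbf p^{(j)},\qquad\mathbf p^{(j)}=\|\mathbf r^{(j)}\|^2\sum_{i\le j}\frac{\mathbf r^{(i)}}{\|\mathbf r^{(i)}\|^2},\qquad\alpha_j\ge\frac1\kappa.\tag{4}$$
Hence $-\langle\mathbf g,\mathbf p^{(j)}\rangle=\|\mathbf r^{(j)}\|^2$, and (3) follows.

The two solvers differ in how far they can turn away from $-\mathbf g$ before meeting (2). The CR case below rests on an identity from [14], which was used in [20] to bound the angle of a single residual.

**Lemma 1.** *Let $\mathbf I\preceq\mathbf H\preceq\kappa\mathbf I$, and suppose $\|\mathbf r^{(i)}\|\ge\omega\|\mathbf g\|$ for all $i<t$. The angle $\theta$ between $\mathbf s^{(t)}$ and $-\mathbf g$ satisfies*
$$\cos^2\theta\ge\frac1\Lambda\quad\text{for CR},\qquad\cos^2\theta\ge\omega^2\max\Big\{\frac1t,\frac t\kappa\Big\}\quad\text{for CG}.$$

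*Proof.* By (3), $\ell_t\ge\|\mathbf s^{(t)}\|^2$. So both solvers satisfy
$$\cos^2\theta\ge\frac{\ell_t}{\|\mathbf g\|^2}\ge\frac{\max\{1,t\omega^2\}}\kappa.$$

The CR recurrences have positive coefficients, so $\mathbf s^{(t)}=\sum_{i<t}a_i\mathbf r^{(i)}$ with $a_i\ge0$. Since $\mathbf r^{(i)}\perp\mathbf H\mathbf s^{(i)}$, we have $-\langle\mathbf g,\mathbf r^{(i)}\rangle=\|\mathbf r^{(i)}\|^2$. Thus
$$\ell_t=\sum_{i<t}a_i\|\mathbf r^{(i)}\|^2\ge\omega\|\mathbf g\|\sum_{i<t}a_i\|\mathbf r^{(i)}\|\ge\omega\|\mathbf g\|\|\mathbf s^{(t)}\|.$$

For CG, orthogonality in (4) gives $\omega\|\mathbf g\|\|\mathbf p^{(j)}\|\le\sqrt t\,\|\mathbf r^{(j)}\|^2$ for $j<t$. Multiplying by $\alpha_j$ and summing yields $\omega\|\mathbf g\|\|\mathbf s^{(t)}\|\le\sqrt t\,\ell_t$. ∎

We now construct systems that are expensive to solve and whose approximate solutions all point away from the right-hand side. They are weighted versions of the classical tridiagonal example [16]. Prescribed CG residuals go back to [10], and the sharp gap between CG and minimal residuals appears in [3]. Here we must control the condition number and the angle at the same time.

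**Lemma 2.** *For every integer $n\ge1$ and real $m>0$, there is a matrix $\mathbf B\succ\mathbf 0$ of order $n+1$, with condition number at most $8(1+m)(1+n^2/m)$, such that the following hold.*

*(i) If $\|\mathbf e_0-\mathbf B\mathbf s\|\le\omega$ and $\beta=1-\omega\sqrt{1+m}>0$, then $\mathbf s\notin\mathcal K_n(\mathbf B,\mathbf e_0)$. Moreover, $\mathbf s$ makes an acute angle $\theta$ with $\mathbf e_0$, and $\tan^2\theta\ge\beta^2m/16$.*

*(ii) The CG residuals for $\mathbf B\mathbf s=\mathbf e_0$ satisfy $\|\mathbf r^{(t)}\|^2=n/m$ for $1\le t\le n$.*

*Proof.* Let $p=m/n$, $R=1+n/p$, $\pi_0=1$, and $\pi_1=\dots=\pi_n=p$. For $\mathbf s\in\mathbb R^{n+1}$, put $v_j=s_j/\sqrt{\pi_j}$ and $v_{n+1}=0$. Define the symmetric matrix $\mathbf B$ by
$$\langle\mathbf s,\mathbf B\mathbf s\rangle=\sum_{i=0}^nc_i(v_i-v_{i+1})^2,\qquad c_0=\min\{1,p\},\quad c_i=p\ \ (0<i<n),\quad c_n=\frac1R.$$

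Since $c_i\le\min\{\pi_i,\pi_{i+1}\}$ for $i<n$ and $c_n\le\pi_n$, we have $\mathbf B\preceq4\mathbf I$. Also $\sum_{i=0}^n1/c_i\le2R$, so Cauchy–Schwarz gives $v_j^2\le2R\langle\mathbf s,\mathbf B\mathbf s\rangle$. Therefore $\|\mathbf s\|^2\le2R(1+m)\langle\mathbf s,\mathbf B\mathbf s\rangle$, which proves the bound on the condition number.

The matrix is tridiagonal with nonzero off-diagonal entries. Hence $\mathcal K_t(\mathbf B,\mathbf e_0)$ is spanned by the first $t$ unit vectors.

Let $\mathbf r=\mathbf e_0-\mathbf B\mathbf s$, $J_i=c_i(v_i-v_{i+1})$ and $J_{-1}=0$. Then $\sqrt{\pi_j}(\mathbf B\mathbf s)_j=J_j-J_{j-1}$, and so
$$J_i=1-\sum_{j\le i}\sqrt{\pi_j}\,r_j.\tag{5}$$

In case (i), (5) and Cauchy–Schwarz give $\beta\le J_i\le2$. It follows that $v_j=\sum_{i\ge j}J_i/c_i\in[\beta R,4R]$ for $0\le j\le n$. In particular $s_0,s_n>0$, and
$$\tan^2\theta=\frac{p\sum_{j=1}^nv_j^2}{v_0^2}\ge\frac{\beta^2m}{16}.$$

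In case (ii), $\mathbf r^{(t)}$ is supported on coordinate $t$. Since $v_t=v_{t+1}=0$, we have $J_t=0$, and (5) gives $r_t=p^{-1/2}$. ∎

When the condition number of $\mathbf B$ is at most $\kappa/8$ and $n<d$, we rescale $\mathbf B$ to have smallest eigenvalue $2$ and pad it with a block $2\mathbf I$ to order $d$. We call the result $\mathbf A(n,m)$. Its spectrum lies in $[2,\kappa/4]$, and (i) and (ii) remain true for vectors in the Krylov space of $\mathbf e_0$.

## 3 Worst-Case Complexity with Line-search

The angle of Section 2 governs the outer iteration from above and from below. We begin with the upper bound.

**Lemma 3.** *Let $f\in\mathcal S_\kappa$, and let $\mathbf s_k$ be a nonzero CR or CG iterate making the angle $\theta_k$ with $-\mathbf g_k$. Backtracking gives*
$$\delta_k-\delta_{k+1}\ge\frac{\rho\zeta\cos^2\theta_k}{\kappa}\|\mathbf g_k\|^2\ge\frac{\rho\zeta\cos^2\theta_k}\kappa\,\delta_k.$$

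*Proof.* Let $\ell=-\langle\mathbf g_k,\mathbf s_k\rangle$. Every $\eta\le\ell/(\kappa\|\mathbf s_k\|^2)$ gives a $1/2$-sufficient step. The decrease is therefore at least $\rho\min\{\ell,\zeta\ell^2/(\kappa\|\mathbf s_k\|^2)\}$. By (3), $\ell\ge\|\mathbf g_k\|^2/\kappa$. ∎

We convert such estimates into counts as follows. If $\delta_{k+1}\le(1-a_k/\Gamma)\delta_k$ with $a_k\ge0$, then $a_k\le\Gamma$. Hence the sum of the $a_k$ until $\delta_k\le\varepsilon\delta_0$ is at most $\Gamma(1+\ln(1/\varepsilon))$.

For the lower bounds, we modify a quadratic near the iterates. Local modifications of the Hessian were used for related purposes in [1, 11].

**Lemma 4.** *Let $\mathbf Q,\mathbf A_0,\dots,\mathbf A_{N-1}$ be symmetric with spectra in $[2,\kappa/2]$, and let $q(\mathbf x)=\frac12\langle\mathbf x,\mathbf Q\mathbf x\rangle$. Suppose the closed balls of radius $\varrho$ around $\mathbf x_0,\dots,\mathbf x_{N-1}$ are disjoint. There is a $C^\infty$ function $f\in\mathcal S_\kappa$, equal to $q$ outside these balls, such that*
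$$f(\mathbf x_k)=q(\mathbf x_k),\qquad\nabla f(\mathbf x_k)=\nabla q(\mathbf x_k),\qquad\nabla^2f(\mathbf x_k)=\mathbf A_k.$$
*Moreover, $|f-q|\le\varrho^2$ and $L_{\mathbf H}=\mathcal O(\kappa^2/\varrho)$.*

The proof is in Appendix A. The next lemma presents the same hard system to the inner solver at every iteration. Two-dimensional quadratics are known to be extremal for exact line-search along inexact gradients [4]. Our argument covers every monotone line-search.

**Lemma 5.** *Let $2\mathbf I\preceq\mathbf A\preceq(\kappa/4)\mathbf I$ and $\tau\ge32/\kappa$. Combine a line-search with a deterministic inner solver that may evaluate $f$ finitely often. Suppose that whenever*
$$\mathbf H_k=\mathbf U\mathbf A\mathbf U^\top,\qquad\mathbf g_k=-\|\mathbf g_k\|\mathbf U\mathbf e_0\tag{6}$$
*with $\mathbf U$ orthogonal, the solver returns $\mathbf U\mathbf y_k$. Assume that $\mathbf y_k$ does not depend on the choice of $\mathbf U$, and makes an acute angle $\theta_k$ with $\mathbf e_0$ satisfying $\tan^2\theta_k\ge\tau$.*

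*Then there are $f\in\mathcal S_\kappa$ with Lipschitz Hessian and $\mathbf x_0$ for which the method needs at least*
$$N=\lceil\kappa\tau\ln(1/\varepsilon)/64\rceil$$
*iterations. Each of the first $N$ Newton systems has the form (6).*

*Proof.* Let $\mathbf Q=\operatorname{diag}(2,\kappa/2,\dots,\kappa/2)$ and $\mathbf x_0=\mathbf e_0$. We simulate $N$ iterations, supplying the values and gradients of $q$ together with Hessians of our choice. The iterates will stay in the plane of the first two coordinates.

Let $\mathbf x_k=(u_k,w_k)$ with $u_k>0$. By reflection we may assume $w_k\ge0$, so that $\mathbf g_k=2u_k(1,\tan\phi)$ with $0\le\phi<\pi/2$. Put $\psi=\phi+\theta_k$. Choose an orthogonal $\mathbf U$ with
$$\mathbf U\mathbf e_0=-(\cos\phi,\sin\phi),\qquad\mathbf U\mathbf y_k/\|\mathbf y_k\|=-(\cos\psi,\sin\psi).$$
This is possible because both pairs of unit vectors enclose the angle $\theta_k$. Supply the Hessian $\mathbf A_k=\mathbf U\mathbf A\mathbf U^\top$. The next iterate is then $\mathbf x_k-h(\cos\psi,\sin\psi)$ for some $h>0$.

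If $\psi\ge\pi/2$, then $u_{k+1}\ge u_k$. If $\psi<\pi/2$, both $\cot\psi$ and $\tan\phi$ are at most $\cot\theta_k\le\tau^{-1/2}$. The line-search decreases $q$, so
$$\frac\kappa4h\sin^2\psi\le2u_k(\cos\psi+\tan\phi\sin\psi).$$
Consequently,
$$u_k-u_{k+1}=h\cos\psi\le\frac{8u_k}\kappa\cot\psi\,(\cot\psi+\tan\phi)\le\frac{16u_k}{\kappa\tau}.$$
In both cases $u_{k+1}\ge e^{-32/(\kappa\tau)}u_k>0$. Hence $q(\mathbf x_k)\ge u_k^2>\varepsilon=\varepsilon q(\mathbf x_0)$ for all $k<N$.

The iterates are distinct because $q$ decreases strictly. Apply Lemma 4 with $\varrho$ so small that, apart from their centers, the balls contain no iterate and no point evaluated in the simulation, and so that they exclude the origin. Then $f^*=f(\mathbf 0)=0$, and $f$ reproduces every answer given in the simulation. An exact line-search is also reproduced, since $f$ is strictly convex and has the same gradient as $q$ at $\mathbf x_{k+1}$. The run on $f$ therefore coincides with the simulated run. ∎

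### 3.1 Isolated Inner Solvers

**Theorem 1 (Lower Bound for Isolated Solvers).** *Combine any line-search with an isolated Krylov solver whose output always has a positive multiple satisfying (2). The iteration and operation complexities are, respectively,*
$$\Omega(\kappa\Lambda\ln(1/\varepsilon))\qquad\text{and}\qquad\Omega(\nu\kappa\Lambda\ln(1/\varepsilon)).$$

*Proof.* Let
$$m_0=\frac{1-\bar\omega}4,\qquad m=\min\Big\{\frac{m_0}{\omega^2},\frac\kappa{256}\Big\},\qquad n=\min\Big\{d-1,\Big\lfloor\frac{\sqrt{m_0\kappa}}{16}\Big\rfloor\Big\}.\tag{7}$$
For large $\kappa$ we have $n\ge1$ and $m\ge m_0$. The condition number in Lemma 2 is then at most $8(1+m+2n^2/m_0)\le\kappa/8$. Moreover,
$$\omega^2(1+m)\le\bar\omega^2+m_0\le(1+\bar\omega)^2/4,$$
so $\beta\ge(1-\bar\omega)/2$.

Take $\mathbf A=\mathbf A(n,m)$. Under (6), the numbers $\langle\mathbf g_k,\mathbf H_k^j\mathbf g_k\rangle$ do not depend on $\mathbf U$. Neither, therefore, does $\mathbf y_k=-\|\mathbf g_k\|\varphi(\mathbf A)\mathbf e_0$. By Lemma 2(i), we have $\deg\varphi\ge n=\Omega(\nu)$, and Lemma 5 applies with $\tau=\beta^2m/16=\Omega(\Lambda)$. ∎

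**Theorem 2 (Newton-CR and Newton-CG).** *Fix $0<\omega<1$ and use backtracking. With constants that may also depend on $\omega$, the iteration and operation complexities are*
$$\begin{aligned}&\Theta(\kappa\ln(1/\varepsilon))&&\text{and}\quad\Theta(\nu\kappa\ln(1/\varepsilon))&&\text{for Newton-CR},\\&\Theta(\nu\kappa\ln(1/\varepsilon))&&\text{and}\quad\Theta(\nu^2\kappa\ln(1/\varepsilon))&&\text{for Newton-CG}.\end{aligned}$$
*The lower bounds for Newton-CG hold for every line-search and every sequence of forcing terms in $[0,1)$.*

*Proof.* For CR, Lemmas 1 and 3 bound the number of iterations. By Property 1, each iteration takes $\mathcal O(\nu)$ inner steps. Theorem 1 gives the matching lower bounds.

Suppose CG stops after $t\le d$ steps. Lemma 1 gives both $\cos^2\theta_k\ge\omega^2/\nu$ and $\cos^2\theta_k\ge\omega^2t/\nu^2$. By Lemma 3, the first estimate bounds the iterations and the second bounds the products.

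For the lower bound, take $\mathbf A=\mathbf A(n,n)$ with $n+1=\min\{d,\lfloor\sqrt\kappa/8\rfloor\}$. Its condition number is at most $8(n+1)^2\le\kappa/8$. By Lemma 2(ii), the relative residual of CG equals one for the first $n$ steps. Whatever the forcing term, CG thus takes $n+1$ steps and returns the exact Newton step. Lemma 2(i) with $\omega=0$ shows that Lemma 5 applies with $\tau=n/16$. ∎

### 3.2 The Faithful-Newton Method

The upper bound in part (i) below is essentially due to Lim and Roosta. Its key estimate is in the proof of [12, Lemma 9], and another arXiv version of that paper reports gradient-descent complexity for its form of FNCR-LS.

**Theorem 3 (Complexity of FNCR-LS).** *For any $T_{\max}$, the following hold.*

*(i) If $T=1$, the iteration and operation complexities are both $\Theta(\kappa\ln(1/\varepsilon))$.*

*(ii) If $T\ge2$, the iteration complexity is $\Theta(\kappa\Lambda\ln(1/\varepsilon))$. The operation complexity is $\Omega(\min\{T,\sqrt\kappa\}\kappa\Lambda\ln(1/\varepsilon))$ and $\mathcal O(T\kappa\Lambda\ln(1/\varepsilon))$.*

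*Proof.* Let $\Lambda_T=1$ if $T=1$, and $\Lambda_T=\Lambda$ otherwise. Consider an iteration with $t$ inner steps.

If $t\le T$, the solver returns $\mathbf s^{(t)}$, and $\cos^2\theta_k\ge1/\Lambda_T$. For $T\ge2$ this is Lemma 1, and for $T=1$ the direction is parallel to $-\mathbf g_k$.

If $t>T$, the solver returns a $\rho_j$-sufficient iterate $\mathbf s^{(j)}$ with $j\ge t/2$. Backtracking accepts it because $\rho_j\ge\rho$. By (3) and the monotonicity of the residuals,
$$\delta_k-\delta_{k+1}\ge\rho_j\ell_j\ge\frac{\rho j}\kappa\|\mathbf g_k\|^2\ge\frac{\rho t}\kappa\delta_k.$$
Using Lemma 3 in the first case, we obtain in both cases
$$\delta_{k+1}\le\Big(1-\frac{\rho\zeta\max\{1,t/T\}}{\kappa\Lambda_T}\Big)\delta_k.\tag{8}$$
This gives all the upper bounds.

For the lower bound in (i), apply Lemma 4 with $\mathbf Q=2\mathbf I$, $\mathbf A_k=(\kappa/2)\mathbf I$, $\mathbf x_k=(1-4/\kappa)^k\mathbf e_0$, any $N$, and sufficiently small $\varrho$. At $\mathbf x_k$, the first CR iterate is $\mathbf x_{k+1}-\mathbf x_k$. It has zero residual and is $1/2$-sufficient, so it is accepted. Thus $\delta_k=(1-4/\kappa)^{2k}\delta_0$ for $k\le N$.

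For the lower bound in (ii), use (7) with $d-1$ replaced by $T-1$. By Lemma 2(i), no iterate with $t\le n$ satisfies (2). None of these iterates is tested, since $n<T$. At $t=n+1\le T$, CR finds the exact Newton step, which is returned whether or not it passes a test. Lemma 5 therefore applies with $\tau=\Omega(\Lambda)$, and each iteration uses $n+1=\Omega(\min\{T,\sqrt\kappa\})$ products. ∎

**Remark 1.** With the parameters of [12, Corollary 1], FNCR-LS needs $\Theta(\kappa^2\ln(1/\varepsilon))$ iterations and $\Omega(\kappa^{5/2}\ln(1/\varepsilon))$ products. This is consistent with that corollary, whose superlinear alternative has constants that depend on $L_{\mathbf H}$. It shows that the bounds stated there for the linear alternative cannot be made unconditional. The choice $T=5$, $\omega=0$ used in the experiments of [12] also has iteration complexity $\Theta(\kappa^2\ln(1/\varepsilon))$.

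We can now separate coupled solvers from isolated ones. Call a method *$\omega$-contractive* if $\|\mathbf g_{k+1}\|\le\omega\|\mathbf g_k\|$ at every iteration on every quadratic in $\mathcal S_\kappa$.

**Corollary 1.** *Fix $0<\omega<1$ and let $d\ge\sqrt\kappa$.*

*(i) Every $\omega$-contractive method that combines a line-search with an isolated Krylov solver depending only on $(\mathbf H_k,\mathbf g_k)$ has operation complexity $\Omega(\kappa^{3/2}\ln(1/\varepsilon))$.*

*(ii) FNCR-LS with $T=1$, $T_{\max}=d$ and $\rho=\omega^2/2$ is $\omega$-contractive and has operation complexity $\mathcal O(\kappa\ln(1/\varepsilon))$.*

*Proof.* Every pair $(\mathbf H,\mathbf g)$ occurs at the starting point of some quadratic, where $\mathbf g_1=\mathbf g+\eta\mathbf H\mathbf s$. Contractivity thus implies the hypothesis of Theorem 1, which proves (i).

On a quadratic, every CR iterate is $1/2$-sufficient by (3). A test can fail only if $\rho_t>1/2$, that is, only if $\|\mathbf r^{(t-1)}\|<\omega\|\mathbf g\|$. So FNCR-LS always takes a unit step that satisfies (2). Theorem 3(i) completes the proof. ∎

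Lemma 5 does not quantify $L_{\mathbf H}$. For the concrete methods above, a polynomial value suffices, as we show in Appendix A.

**Proposition 1.** *With backtracking, the lower bounds of Theorem 2 and Theorem 3(ii) are attained by problems with $\Delta=\mathcal O(\kappa^8/\varepsilon)$.*

### 3.3 A Fixed Lipschitz Constant

Theorem 3 favors $T=1$. When $\Delta$ is bounded, however, a small $T$ makes the method discard a long and useful direction at every iteration. Our example adds a wall to the classical Chebyshev worst case for Krylov methods [9], on which restarted iterations alternate between two directions, as studied in [7].

**Theorem 4 (Lower Bound for Small $T$).** *Let $\kappa\ge25$ and $T<d$. There are $f\in\mathcal S_\kappa$ with $L_{\mathbf H}=48$ and $\mathbf x_0$ with $\delta_0\le1$ such that, for any $\rho$, $\zeta$, $T_{\max}$ and $\omega$, FNCR-LS satisfies*
$$\delta_k>\frac{\delta_0}7\qquad\text{for all }k\le K=\frac{(1-\omega)\kappa}{8T^2}.$$

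*Proof.* We may assume $K\ge1$, so that $\kappa\ge8T^2$. We work in dimension $T+1$. Any further coordinates receive unit curvature and start at zero.

Let $\mathbf D=\operatorname{diag}(\lambda_0,\dots,\lambda_T)$, and let $C_T$ be the Chebyshev polynomial of degree $T$. Define
$$\lambda_i=1+(\kappa-1)\sin^2\frac{i\pi}{2T},\qquad P(\lambda)=\gamma\,C_T\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big),\qquad\frac1\gamma=C_T\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
Then $P(0)=1$ and $P(\lambda_i)=(-1)^i\gamma$. From $1+y^2/2\le\cosh y\le e^{y^2/2}$ we get $\gamma\ge\exp(-2T^2/(\kappa-1))$. Hence
$$\gamma^k\ge\exp\big(-\tfrac{25}{96}(1-\omega)\big)>\max\{3/4,\omega\}\qquad(k\le K).\tag{9}$$

Let $W$ be the $C^2$ function with $W(u)=0$ for $u\ge1/2$ and $W''(u)=48\min\{1/2-u,1/2\}$ for $u\le1/2$. Then $W\ge0$ and $W(0)=1$. Put
$$f(\mathbf x)=\tfrac12\langle\mathbf x,\mathbf D\mathbf x\rangle+W(\langle\mathbf e_0,\mathbf x\rangle).$$
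This function lies in $\mathcal S_\kappa$ and has $L_{\mathbf H}=48$.

Let $w_0=w_T=1$, and $w_i=2$ otherwise. Give $\mathbf x_0$ the coordinates $\sqrt{w_i}\,\lambda_i^{-3/2}$. Since $\lambda_i\ge\kappa i^2/T^2\ge8i^2$,
$$\delta_0\le f(\mathbf x_0)\le\frac12+\sum_{i\ge1}\frac1{64i^4}<1=f(\mathbf 0).$$

We claim that $\mathbf x_k=P(\mathbf D)^k\mathbf x_0$ for $k\le K$. Assume this for some $k\le K-1$. By (9), $W$ is inactive near $\mathbf x_k$, and the squared coordinates of $\mathbf g_k$ are $\gamma^{2k}w_i/\lambda_i$. The discrete orthogonality of Chebyshev polynomials gives
$$\sum_{i=0}^Tw_i(-1)^i\lambda_i^j=0\qquad(0\le j<T).$$
This says that $P(\mathbf D)\mathbf g_k\perp\mathbf D\mathcal K_T(\mathbf D,\mathbf g_k)$, so $\mathbf r^{(T)}=-P(\mathbf D)\mathbf g_k$. Thus $\|\mathbf r^{(t)}\|\ge\gamma\|\mathbf g_k\|>\omega\|\mathbf g_k\|$ for $t\le T$.

If the solver stops at step $T$, it returns $\mathbf s^{(T)}$. If it continues, it finds the exact Newton step $-\mathbf x_k$. That step fails the test because $f(\mathbf 0)>f(\mathbf x_k)$, so $\mathbf s^{(T)}$ is returned again. By (9), $W$ is also inactive at $\mathbf x_k+\mathbf s^{(T)}=P(\mathbf D)\mathbf x_k$. The step is therefore $1/2$-sufficient and is accepted, which proves the claim.

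Finally, $f(\mathbf x_k)\ge\gamma^{2k}/2>9/32$ for $k\le K$, while $f^*\le f(\mathbf e_0/2)=1/8$. Hence $\delta_k>5/32>\delta_0/7$. ∎

For $d\ge\sqrt\kappa$, an iteration bound that depends only on $\Delta$ and $\varepsilon$ thus requires $T=\Omega(\sqrt\kappa)$. For this purpose, the choice of $T$ in [12, Corollary 1] can be lowered by at most a logarithmic factor. Combining Theorems 3 and 4 gives the following trade-off.

**Corollary 2.** *Let $d\ge\sqrt\kappa$. If FNCR-LS has operation complexity $\mathcal O(\kappa\ln(1/\varepsilon))$, then $T=\mathcal O(1)$. In that case it needs $\Omega(\kappa)$ iterations to reduce the gap by a factor of seven on some problem with $\Delta\le48^2$.*

The trade-off disappears if the rejected iterate is also used.

**Algorithm 1** (one outer iteration, with $0<\omega<1$ and $0<\rho\le\omega^2/4$). For $t=1,2,\dots$, compute the CR iterate $\mathbf s^{(t)}$.

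1. If $\mathbf s^{(t)}$ is not $\rho_t$-sufficient, backtrack along it to obtain $\eta\mathbf s^{(t)}$. Let $\mathbf d_k$ be whichever of $\mathbf s^{(t-1)}$ and $\eta\mathbf s^{(t)}$ gives the smaller value of $f$, and stop.
2. Otherwise, if $\mathbf s^{(t)}$ satisfies (2), let $\mathbf d_k=\mathbf s^{(t)}$ and stop.

Set $\mathbf x_{k+1}=\mathbf x_k+\mathbf d_k$.

**Theorem 5.** *With constants depending on $\rho$, $\zeta$ and $\omega$, Algorithm 1 has operation complexity $\Theta(\kappa\ln(1/\varepsilon))$. If $f\in\mathcal S_\kappa$ has a Lipschitz Hessian, the algorithm also reaches $\delta_k\le\varepsilon\delta_0$ within $\mathcal O(\Delta^{1/4}+\ln(\kappa/\varepsilon))$ iterations.*

The term $\Delta^{1/4}$ matches cubic regularization [17]. As in [12, 15], the proof balances iterations that decrease $f$ against iterations that contract the gradient.

*Proof.* From any point, Algorithm 1 takes the same inner steps as FNCR-LS with $T=1$ and $T_{\max}=d$, and it decreases $f$ at least as much. So (8) holds. The example for Theorem 3(i) also applies, which proves the first claim.

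For the second claim, take $L_{\mathbf H}>0$ and let $t$ be the last inner step. All earlier residuals exceed $\omega\|\mathbf g_k\|$. Hence $\rho_t\le1/4$, and Lemma 1 gives $\ell_j\ge\omega\|\mathbf g_k\|\|\mathbf s^{(j)}\|$ for $j\le t$. By (3) and Taylor's theorem, for $0<\eta\le1$,
$$f(\mathbf x_k+\eta\mathbf s^{(t)})-f(\mathbf x_k)\le-\eta\ell_t\Big(\frac12-\frac{L_{\mathbf H}\|\eta\mathbf s^{(t)}\|^2}{6\omega\|\mathbf g_k\|}\Big).\tag{10}$$

Let $h_k=\max\{\|\mathbf d_k\|,\|\eta\mathbf s^{(t)}\|\}$ in case 1, with $\eta$ from backtracking, and $h_k=\|\mathbf d_k\|$ in case 2. Put $z_k=h_k\sqrt{L_{\mathbf H}/\|\mathbf g_k\|}$. Every candidate step is $\rho$-sufficient, so
$$\delta_k-\delta_{k+1}\ge\rho\omega\|\mathbf g_k\|h_k\ge\rho\omega z_k\delta_k^{3/4}/\sqrt{L_{\mathbf H}}.$$
By concavity, $\delta_k-\delta_{k+1}\le4\delta_k^{3/4}(\delta_k^{1/4}-\delta_{k+1}^{1/4})$. Summing gives
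$$\sum_kz_k\le\frac{4\Delta^{1/4}}{\rho\omega}.\tag{11}$$

Let $z_*=\min\{\zeta\sqrt\omega,\sqrt{1-\omega}\}$ and $b=\ln(2/(1+\omega))$. In case 1, the step $\min\{1,\eta/\zeta\}\mathbf s^{(t)}$ is not $1/4$-sufficient, so (10) forces $z_k\ge\zeta\sqrt\omega$. Thus $z_k<z_*$ can occur only in case 2, where
$$\|\mathbf g_{k+1}\|\le(\omega+z_k^2/2)\|\mathbf g_k\|\le e^{-b}\|\mathbf g_k\|.$$
In both cases $\|\mathbf g_k+\mathbf H_k\mathbf d_k\|\le\|\mathbf g_k\|$, and so $\|\mathbf g_{k+1}\|\le(1+z_k^2/2)\|\mathbf g_k\|\le e^{z_k}\|\mathbf g_k\|$. Together, these estimates give
$$\|\mathbf g_{k+1}\|\le\exp\big(-b+(1+b/z_*)z_k\big)\|\mathbf g_k\|.$$

If $\delta_K>\varepsilon\delta_0$, then $\|\mathbf g_K\|^2>\varepsilon\|\mathbf g_0\|^2/\kappa$. Therefore
$$bK\le(1+b/z_*)\sum_kz_k+\tfrac12\ln(\kappa/\varepsilon),$$
and (11) completes the proof. ∎

## 4 Conclusion

On $\mathcal S_\kappa$ in high dimension, an isolated Krylov solver that enforces a fixed residual reduction needs at least order $\sqrt\kappa$ times as many operations as gradient descent. CR attains this overhead, while the overhead of CG is of order $\kappa$. The adaptive test of Lim and Roosta removes the overhead when it is applied from the first inner step. No choice of the parameters of FNCR-LS combines this gain with a nearly $\kappa$-independent iteration count, but backtracking along the rejected iterate does.

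Our lower bounds do not cover preconditioned or warm-started solvers, nonmonotone line-searches, or trust-region methods. We have also not determined the smallest $\Delta$ for which the bounds in Table 1 are attained.

## A Deferred Proofs

*Proof of Lemma 4.* Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals one near the origin and is supported in the open unit ball. Its first three derivatives can be bounded by an absolute constant $C\ge1$.

The function $\Phi(\mathbf z)=\sqrt{1+\|\mathbf z\|^2}-1$ satisfies
$$0\le\Phi\le\|\mathbf z\|,\qquad\|\nabla\Phi\|\le1,\qquad\mathbf 0\preceq\nabla^2\Phi\preceq\nabla^2\Phi(\mathbf 0)=\mathbf I,\qquad\|\nabla^3\Phi\|\le3.$$
For $\mathbf 0\preceq\mathbf E\preceq\kappa\mathbf I$, put
$$\alpha=\frac1{6C\sqrt\kappa},\qquad h(\mathbf y)=\alpha^2\Phi(\mathbf E^{1/2}\mathbf y/\alpha),\qquad b_{\mathbf E}=\chi h.$$

On the unit ball, both $h$ and $\|\nabla h\|$ are at most $1/(6C)$. By the product rule, $\|\nabla^2b_{\mathbf E}-\chi\nabla^2h\|\le1/2$. It follows that
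$$0\le b_{\mathbf E}\le1,\qquad-\tfrac12\mathbf I\preceq\nabla^2b_{\mathbf E}\preceq\mathbf E+\tfrac12\mathbf I,\qquad\|\nabla^3b_{\mathbf E}\|=\mathcal O(\kappa^2).$$
At the origin, $b_{\mathbf E}$ and its gradient vanish, and its Hessian is $\mathbf E$. Define
$$f(\mathbf x)=q(\mathbf x)+\varrho^2\sum_{k<N}\big(b_{\mathbf A_k-2\mathbf I}-b_{\mathbf Q-2\mathbf I}\big)\Big(\frac{\mathbf x-\mathbf x_k}\varrho\Big).$$
In the $k$-th ball, $\mathbf I\preceq\nabla^2f\preceq\mathbf Q+\mathbf A_k-\mathbf I\preceq\kappa\mathbf I$. The other claims follow because the supports are disjoint. ∎

*Proof of Proposition 1.* In each of these lower bounds, the solver returns the exact Newton step, and it still does so if $\mathbf A$ is rescaled. We repeat the simulation of Lemma 5 so that all rejected trial steps fail by a margin.

At iteration $k<N$, let $\mathbf s=-\mathbf A_k^{-1}\mathbf g_k$ and $\ell=-\langle\mathbf g_k,\mathbf s\rangle$. Then
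$$q(\mathbf x_k+\eta\mathbf s)-q(\mathbf x_k)+\rho\eta\ell=(1-\rho)\eta\ell\Big(\frac\eta{\bar\eta}-1\Big),\qquad\bar\eta=\frac{2(1-\rho)\ell}{\langle\mathbf s,\mathbf Q\mathbf s\rangle}.$$
By (3), $\bar\eta\ell\ge\|\mathbf g_k\|^2/\kappa^2\ge\varepsilon/\kappa^2$.

Let $\sigma=\min\{2,\zeta^{-1/2}\}$. If some trial value $\zeta^j$ lies in $(\bar\eta,\sigma\bar\eta)$, supply $\sigma\mathbf A_k$ instead of $\mathbf A_k$. The trial multiples of $\mathbf s$ become $\zeta^i/\sigma$, and none lies in that interval. The spectrum stays in $[2,\kappa/2]$, and the estimates of Lemma 5 are unchanged. Every rejected step now fails by at least $(\sigma-1)\varepsilon/(2\kappa^2)$.

For $j<k\le N$, convexity and the estimate of Lemma 3 give
$$\|\mathbf g_j\|\|\mathbf x_j-\mathbf x_k\|\ge q(\mathbf x_j)-q(\mathbf x_k)\ge\rho\zeta\|\mathbf g_j\|^2/\kappa^2.$$
Thus $\|\mathbf x_j-\mathbf x_k\|\ge\rho\zeta\sqrt\varepsilon/\kappa^2$. Also $\|\mathbf x_j\|\ge u_j>\sqrt\varepsilon$.

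Apply Lemma 4 with $\varrho=c\sqrt\varepsilon/\kappa^2$, where $c=c(\rho,\zeta)$ is small. The balls are disjoint and contain neither the origin nor $\mathbf x_N$. Values and gradients at the iterates are unchanged, and $|f-q|\le\varrho^2$ is smaller than the margin. Backtracking therefore makes the same decisions on $f$ as on $q$. Finally, $\delta_0=1$ and $L_{\mathbf H}=\mathcal O(\kappa^4/\sqrt\varepsilon)$, so $\Delta=\mathcal O(\kappa^8/\varepsilon)$. ∎
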